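# A SQUARE-ROOT LAW FOR PROJECTIVE NONNEGATIVE MATRIX FACTORIZATION

Claude

*Autonomous unpublished manuscript*

## Abstract

Projective Nonnegative Matrix Factorization (PNMF), $\mathbf X\approx\mathbf W\mathbf W^T\mathbf X$, is commonly regarded as a relaxed form of clustering, whose ideal solution has orthogonal columns. We prove that, in the worst case, it needs only about the square root of the number of columns that an orthogonal solution needs. For matrices of rank at most $d+1$ with equal row sums, the worst-case number of columns for an error $\varepsilon$, relative to the radius of the data, lies between $e^{-1}\varepsilon^{-d/2}$ and $Cd^3\varepsilon^{-d/2}$. With orthogonal columns it is at least $e^{-1}\varepsilon^{-d}$. The upper bound comes from a fixed-point argument that assumes nothing about the distribution of the rows, and it also yields an error bound for every nonnegative matrix. We then treat all α-divergences, on smooth, nondegenerate $d$-dimensional data with entries in a fixed positive interval. Up to the resolution of the data, the optimal divergence with $r$ columns has order $r^{-4/d}$, against $r^{-2/d}$ under orthogonality. For large $r$ in this range, every near-optimal factor is localized and approximately sparse, but its columns overlap by an amount bounded away from zero.

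## 1 Introduction

*Nonnegative Matrix Factorization* (NMF) was popularized as a way of learning the parts of objects [11]. Its projective variant PNMF [18, 20] ties the two factors together, so that a single nonnegative matrix $\mathbf W$ both encodes and reconstructs the data. Yang and Oja [19] extended PNMF to the α-divergences. They observed sparse, localized basis images and good clusterings, and they assessed the sparsity by how close $\mathbf W$ is to orthogonal.

Their analysis concerns the descent of an update rule, and it leaves three questions about the model itself. How accurate can such a restricted factorization be? Why should accuracy produce localized parts? Is orthogonality really the ideal that the solutions approach?

We answer the first question in the worst case over low-rank matrices with equal row sums, up to a factor polynomial in the rank. The answer is the square root of the answer for orthogonal factors. For smooth, nondegenerate data with entries in a fixed positive interval, we answer all three questions for every α. Small error forces localization, while error of optimal order rules out near-orthogonality.

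The difficulty is in the upper bound. Overlapping parts can interpolate the data, but PNMF is not free to choose the interpolation nodes, because each node is the centroid of its own part. On irregular data, adjusting the parts to correct the error also moves the centroids. We resolve this circularity by clustering each point *together with its own residual*. A fixed point of this operation exists, and its residual is automatically of second order.

Section 2 reviews earlier work. Section 3 proves the square-root law and gives an explicit update rule with a somewhat weaker guarantee. Section 4 treats clustering and feature extraction with α-divergences, and Section 5 concludes.

## 2 Related Work

### 2.1 Projective Nonnegative Matrix Factorization

Let $\mathbf X\in\mathbb R_+^{m\times N}$ have rows $x_1,\dots,x_m$. PNMF approximates it by $\widehat{\mathbf X}=\mathbf W\mathbf W^T\mathbf X$ with $\mathbf W\in\mathbb R_+^{m\times r}$. The rows are pixels in feature extraction and samples in clustering. The error is either $\|\mathbf X-\widehat{\mathbf X}\|_F$ [20] or the α-divergence [19]

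$$
D_\alpha(\mathbf X\|\widehat{\mathbf X})=\sum_{ij}d_\alpha(X_{ij},\widehat X_{ij}),\qquad
d_\alpha(x,y)=\frac{\alpha x+(1-\alpha)y-x^\alpha y^{1-\alpha}}{\alpha(1-\alpha)}.
$$

The cases $\alpha\in\{0,1\}$ and $y=0$ are defined by limits. The least squares model also appears in [7] as Cluster-NMF.

### 2.2 Orthogonal Factorization and Localization

Nonnegative columns are orthogonal exactly when their supports are disjoint, so orthogonal factorization is a clustering problem [14]. The approximation algorithms of Charikar and Hu [4] and of Bhaskara et al. [2] concern factorizations with this constraint. We compare the constrained problem with the unconstrained one studied in [19, 20].

The closest explanations of localization are due to Tepper et al. [17] and Sengupta et al. [16]. On symmetric data such as a ring, they show that related similarity-matching objectives have localized, overlapping solutions. Our results concern the reconstruction error with a given number of columns and require no symmetry.

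### 2.3 Quantization and Positive Operators

The order $r^{-1/d}$ of the quantization error, and the volume argument behind its lower bound, are classical [8]. The dual quantization of Pagès and Wilbertz [13] attains second-order accuracy by interpolating between nodes. Those nodes need not be centroids, so the construction does not give a matrix $\mathbf W\mathbf W^T$.

Bernstein–Durrmeyer operators do have the required form, and they are accurate to second order for the uniform measure on a simplex [6]. They have been extended to arbitrary weights [1], but we know of no published construction that retains the optimal order in that generality. Our lower bounds follow Korovkin's principle [10] that the second moments of a positive operator limit its accuracy.

## 3 PNMF with Least Square Error

In this section $C$ denotes absolute constants, $|\cdot|$ is the Euclidean norm, and $B$ is the closed unit ball of $\mathbb R^d$, where $d\ge1$.

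### 3.1 The Square-Root Law

Let $\mathcal X_d$ be the set of nonnegative matrices, of any size, with rank at most $d+1$ and equal positive row sums. Let $\rho(\mathbf X)$ be the radius of the smallest ball containing the rows. Denote by $r(d,\varepsilon)$ the least $r$ such that every $\mathbf X\in\mathcal X_d$ admits a $\mathbf W\ge0$ with at most $r$ columns and

$$
\|\mathbf X-\mathbf W\mathbf W^T\mathbf X\|_F\le\varepsilon\,\rho(\mathbf X)\sqrt m. \tag{1}
$$

Define $r^\perp(d,\varepsilon)$ in the same way, with the columns required to be orthogonal.

**Theorem 1.** *For all $d\ge1$ and $0<\varepsilon\le1$,*

$$
e^{-1}\varepsilon^{-d/2}\le r(d,\varepsilon)\le Cd^3\varepsilon^{-d/2},
\qquad
e^{-1}\varepsilon^{-d}\le r^\perp(d,\varepsilon)\le Cd^{5/2}\varepsilon^{-d}.
$$

The orthogonal bounds are essentially those of quantization and are included for comparison. The next theorem makes no assumption on the rank or the row sums. It compares PNMF with Principal Component Analysis.

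**Theorem 2.** *Let $\mathbf X\ge0$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$. For all integers $d,r\ge1$ there is a $\mathbf W\ge0$ with at most $r$ columns such that*

$$
\|\mathbf X-\mathbf W\mathbf W^T\mathbf X\|_F^2\le\sum_{j>d+1}\sigma_j^2+Cr^{-4/d}\|\mathbf X\|_F^2 .
$$

### 3.2 Soft Partitions

Fix points $t_1,\dots,t_m\in B$ and weights $\nu_i>0$ that sum to one. A *soft partition* is a matrix $\Phi\in\mathbb R_+^{m\times r}$ whose rows sum to one. Its columns are called *parts*. It is *hard* if all entries are 0 or 1. Put

$$
M_k=\sum_i\nu_i\Phi_{ik},\qquad
K_{il}=\sum_k\frac{\Phi_{ik}\Phi_{lk}\nu_l}{M_k},\qquad
W_{ik}=\Phi_{ik}\sqrt{\frac{\nu_i}{M_k}}, \tag{2}
$$

omitting parts with $M_k=0$. The matrix $\mathbf K$ is stochastic, and

$$
(\mathbf W\mathbf W^T)_{il}=\sqrt{\nu_i/\nu_l}\,K_{il}. \tag{3}
$$

Thus $\mathbf W\mathbf W^T$ is positive semidefinite and similar to $\mathbf K$, so its eigenvalues lie in $[0,1]$. For uniform weights it equals $\mathbf K$.

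Define the *drift* and the *spread* at the $i$th point by

$$
u_i=t_i-\sum_lK_{il}t_l,\qquad v_i=\frac12\sum_lK_{il}|t_i-t_l|^2 .
$$

They satisfy $|u_i|^2\le2v_i$ and $v_i\le2$. They depend continuously on $\Phi$, even where a part becomes empty. Indeed, the $k$th term of $K_{il}$ is at most $\Phi_{ik}\le M_k/\nu_i$.

Suppose that $f$ maps $B$ into a Euclidean space, and that its derivative is bounded by $\Lambda$ and is $\Lambda$-Lipschitz in the operator norm. Taylor's formula gives

$$
\Big|f(t_i)-\sum_lK_{il}f(t_l)\Big|\le\Lambda(|u_i|+v_i). \tag{4}
$$

The upper bounds for unconstrained $\mathbf W$ rest on the following result.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. For any points $t_i\in B$, any weights $\nu_i$, any $0<\varepsilon\le1$ and $\theta\in\{0,1\}$, some soft partition with at most $C_0d^3\varepsilon^{-d/2}$ parts satisfies*

$$
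\sum_i\nu_i\big(|u_i|^2+\theta^2v_i^2\big)\le(1+\theta)^2\varepsilon^2 .
$$

*Consequently, for every $r\ge1$, some soft partition with at most $r$ parts satisfies*

$$
\sum_i\nu_i(|u_i|+v_i)^2\le Cr^{-4/d}. \tag{5}
$$

### 3.3 Existence Proof

We use Rogers' covering theorem [15] in the following form: *for $0<h\le1$, the ball $B$ can be covered by at most $Cd^{5/2}h^{-d}$ open balls of radius $h$.* Rogers treats $d\ge9$, and the elementary bound $(3/h)^d$ covers the other dimensions. To obtain open balls from closed ones, apply the result with radius $(1-\frac1{2d})h$, which costs at most a factor 2.

For arrays $g=(g_1,\dots,g_m)$ of vectors in $\mathbb R^{d+1}$, write $\langle g,g'\rangle_\nu=\sum_i\nu_i\langle g_i,g_i'\rangle$, with norm $\|\cdot\|_\nu$. Let $F(\Phi)$ be the array with entries $(u_i,\theta v_i)$.

The key step bounds the correlation of $F(\Phi)$ with an arbitrary array $g$. It uses the sum of a point and a dual vector, a change of variables borrowed from Minty's theory of monotone operators [12]. No monotonicity is needed here.

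**Lemma 4.** *There is an open cover $\{U_k\}$ of $B\times\mathbb R^{d+1}$, depending only on $d,\varepsilon,\theta$ and with at most $C_0d^3\varepsilon^{-d/2}$ members, such that the following holds. If $\Phi_{ik}=0$ whenever $(t_i,g_i)\notin U_k$, then*

$$
\langle g,F(\Phi)\rangle_\nu\le(1+\theta)\,\varepsilon\,\frac{1+\|g\|_\nu^2}{2}. \tag{6}
$$

**Proof.** *The cover.* Write a point of $B\times\mathbb R^{d+1}$ as $(t,g)$, where $g=(\psi,w)\in\mathbb R^d\times\mathbb R$. Set

$$
q(\lambda)=\frac{\varepsilon(1+\lambda^2)}2,\qquad U_0=\{(t,g):2|g|<q(|g|)\}.
$$

For integers $j$ define

$$
\lambda_j=e^{j/d},\qquad h_j^2=e^{-4/d}\varepsilon\cosh(j/d),\qquad
y_j=\frac{\psi/\lambda_j+\theta t}{1+\theta},\qquad z_j=\frac{t+y_j}2 .
$$

If $|g|<\lambda_j$, then $y_j$ and $z_j$ lie in $B$. Let

$$
J=\{j:\varepsilon\cosh(j/d)\le2e^{1/d}\}.
$$

For each $j\in J$, cover $B$ by open balls of radius $h_j$. For each such ball $O$, include the *level-$j$ set*

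$$
\{(t,g):\ \lambda_{j-2}<|g|<\lambda_j,\ \ z_j\in O\}.
$$

These sets and $U_0$ form a cover. Outside $U_0$ we have $g\ne0$ and $\varepsilon\cosh(\log|g|)=q(|g|)/|g|\le2$. Choose $j$ with $\lambda_{j-1}\le|g|<\lambda_j$. Since $\cosh(x+s)\le e^{|s|}\cosh x$, this $j$ belongs to $J$, and the point lies in a level-$j$ set.

*The count.* A level with $h_j>1$ needs one ball, and

$$
|J|\le1+2d\log(4e/\varepsilon)\le Cd\,\varepsilon^{-d/2}.
$$

The inequality $\log\cosh x\ge\frac13\min(x^2,|x|)$ gives

$$
\sum_jh_j^{-d}\le e^2\varepsilon^{-d/2}\Big(1+d\int_{\mathbb R}(\cosh x)^{-d/2}dx\Big)\le C\sqrt d\,\varepsilon^{-d/2}. \tag{7}
$$

Rogers' theorem now gives the stated number of sets.

*The inequality.* Let $\mathbb E_k$ denote expectation when the index $i$ has probability $\nu_i\Phi_{ik}/M_k$. Write $\operatorname{Cov}_k(y,t)=\mathbb E_k\langle y,t-\mathbb E_kt\rangle$ and $\operatorname{Var}_kt=\operatorname{Cov}_k(t,t)$. By (2),

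$$
\langle g,F(\Phi)\rangle_\nu=\sum_kM_k\Gamma_k,\qquad
\Gamma_k=\operatorname{Cov}_k(\psi,t)+\frac\theta2\,\mathbb E_k\big[w|t-t'|^2\big],
$$

where $t'$ is an independent copy of $t$.

For the part belonging to $U_0$, distances in $B$ are at most 2, so

$$
\Gamma_0\le2(1+\theta)\,\mathbb E_0|g|\le(1+\theta)\,\mathbb E_0\,q(|g|).
$$

For a part of level $j$ we have $w\le\lambda_j$, and hence

$$
\begin{aligned}
\Gamma_k&\le\operatorname{Cov}_k(\psi,t)+\theta\lambda_j\operatorname{Var}_kt
=(1+\theta)\lambda_j\operatorname{Cov}_k(y_j,t)\\
&=(1+\theta)\lambda_j\Big(\operatorname{Var}_k\frac{t+y_j}2-\operatorname{Var}_k\frac{t-y_j}2\Big)
\le(1+\theta)\lambda_jh_j^2 .
\end{aligned}
$$

The last step holds because $z_j$ stays in a ball of radius $h_j$ on this part. On the same part,

$$
\lambda_jh_j^2=e^{-4/d}q(\lambda_j)\le q(\lambda_{j-2})\le q(|g|).
$$

Therefore $\Gamma_k\le(1+\theta)\mathbb E_kq(|g|)$ for every $k$. Finally,

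$$
\sum_kM_k\mathbb E_kq(|g|)=\sum_i\nu_iq(|g_i|)=\varepsilon\,\frac{1+\|g\|_\nu^2}2 ,
$$

which proves (6). □

We now take $g$ to be the scaled residual of the partition that $g$ itself induces. Continuous weights and a fixed point are used in a similar spirit by Kakade and Foster [9] to calibrate forecasts.

**Proof of Theorem 3.** Choose continuous functions $\chi_k\ge0$ on $B\times\mathbb R^{d+1}$ that sum to one, with $\chi_k=0$ outside $U_k$. Put $\Phi(g)_{ik}=\chi_k(t_i,g_i)$. The map

$$
g\longmapsto\frac{F(\Phi(g))}{(1+\theta)\varepsilon}
$$

is continuous on $\mathbb R^{m(d+1)}$ and has bounded image. By Brouwer's theorem it has a fixed point $g$. Substituting $F(\Phi(g))=(1+\theta)\varepsilon g$ into (6) gives

$$
\|g\|_\nu^2\le\frac{1+\|g\|_\nu^2}2 .
$$

Hence $\|g\|_\nu\le1$ and $\|F(\Phi(g))\|_\nu\le(1+\theta)\varepsilon$.

For (5), take $\theta=1$ and $\varepsilon=(C_0d^3/r)^{2/d}$, which is at most $Cr^{-2/d}$. If $\varepsilon\le1$, the left side of (5) is at most $8\varepsilon^2$. Otherwise use a single part, for which $|u_i|+v_i\le4\le4\varepsilon$. □

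**Proof of the upper bounds in Theorem 1.** The rows of $\mathbf X\in\mathcal X_d$ lie in an affine space of dimension at most $d$, which contains the centre $x_0$ of their smallest enclosing ball. Thus $x_i=x_0+\rho(\mathbf X)Qt_i$, with $t_i\in B$ and $\|Q\|\le1$. With uniform weights, the $i$th row of $\mathbf X-\mathbf K\mathbf X$ is $\rho(\mathbf X)Qu_i$. Theorem 3 with $\theta=0$ gives (1).

For orthogonal columns, use a hard partition subordinate to a cover of $B$ by balls of radius $\varepsilon$. Then $\sum_i\nu_i|u_i|^2=\sum_kM_k\operatorname{Var}_kt\le\varepsilon^2$. □

**Proof of Theorem 2.** For $r=1$ take $\mathbf W=0$, so assume $r\ge2$. Let $\mathbf Y$ be the singular value decomposition of $\mathbf X$ truncated after $d+1$ terms, and regard its rows $y_i$ as vectors in $\mathbb R^{d+1}$. Split the nonzero rows into two groups, according to whether the last coordinate is nonnegative or negative. In each group,

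$$
\frac{y_i}{|y_i|}=f(t_i),\qquad f(t)=\frac{(2t,\ \pm(1-|t|^2))}{1+|t|^2},\qquad t_i\in B.
$$

This map satisfies (4) with an absolute constant $\Lambda$.

Apply (5) to each group, with $\lfloor r/2\rfloor$ parts and weights proportional to $|y_i|^2$. Assemble the resulting matrices block-diagonally into $\mathbf W$, with zero rows where $y_i=0$, and put $\mathbf P=\mathbf W\mathbf W^T$. By (3), the $i$th row of $\mathbf P\mathbf Y$ is $|y_i|\sum_lK_{il}f(t_l)$. So (4) and (5) give

$$
\|(\mathbf I-\mathbf P)\mathbf Y\|_F^2\le Cr^{-4/d}\|\mathbf Y\|_F^2 .
$$

Since $(\mathbf X-\mathbf Y)\mathbf Y^T=0$ and $\|\mathbf I-\mathbf P\|\le1$,

$$
\|(\mathbf I-\mathbf P)\mathbf X\|_F^2\le\|(\mathbf I-\mathbf P)\mathbf Y\|_F^2+\|\mathbf X-\mathbf Y\|_F^2 .\qquad\square
$$

### 3.4 Optimality Proof

The lower bounds must cover every $\mathbf W\ge0$, including those not of the form (2). Let $s_i>0$ be the mean entry of $x_i$, and call $p_i=x_i/s_i$ the *profile* of that row. After discarding zero columns of $\mathbf W$, define

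$$
\omega_{ik}=\frac{W_{ik}(\mathbf W^Ts)_k}{s_i},\qquad
c_k=\frac{\sum_iW_{ik}x_i}{(\mathbf W^Ts)_k}. \tag{8}
$$

The *share* $\omega_{ik}$ is the intensity that column $k$ contributes to row $i$, relative to the true intensity. The *centre* $c_k$ is a convex combination of profiles. Let $R_i$ be the $i$th row of $\mathbf W\mathbf W^T\mathbf X-\mathbf X$, and let $\gamma_i$ be its mean entry divided by $s_i$.

**Lemma 5.** *For every nonzero $\mathbf W\ge0$,*

$$
\sum_k\omega_{ik}=1+\gamma_i,\qquad
\beta_i:=\sum_k\omega_{ik}(p_i-c_k)=\gamma_ip_i-\frac{R_i}{s_i}. \tag{9}
$$

*Moreover, for every vector $p_0$,*

$$
\sum_{ik}s_i^2\omega_{ik}|p_i-c_k|^2=\sum_is_i^2\langle p_i-p_0,\beta_i\rangle . \tag{10}
$$

**Proof.** By (8), $\sum_k\omega_{ik}c_k=p_i+R_i/s_i$. Profiles and centres have mean entry one, so taking means gives the first identity in (9). The second follows by subtraction. For each $k$,

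$$
\sum_is_i^2\omega_{ik}(p_i-c_k)=(\mathbf W^Ts)_k\sum_iW_{ik}(x_i-s_ic_k)=0 .
$$

Hence one factor $p_i-c_k$ on the left of (10) can be replaced by $p_i-p_0$. □

**Proof of the lower bounds in Theorem 1.** Let $N=d+1$, let $\mathbf 1$ be the vector of ones, and let $Q$ map $\mathbb R^d$ isometrically onto $\mathbf 1^\perp$. For $t_i\in B$ and $0<\delta\le1$, take

$$
x_i=\mathbf 1+\delta Qt_i .
$$

Then $\mathbf X\in\mathcal X_d$, $s_i=1$ and $\rho(\mathbf X)\le\delta$.

Suppose that $\mathbf W$ has at most $r$ columns and satisfies (1). Then $\mathbf W\ne0$, $\frac1m\sum_i|R_i|^2\le\varepsilon^2\delta^2$, and $|\gamma_i|\le|R_i|$. Write $c_k=\mathbf 1+\delta Q\tau_k$ with $\tau_k\in B$, and set $\Delta_i=\min_k|t_i-\tau_k|\le2$. Identity (10) with $p_0=\mathbf 1$ gives

$$
\delta^2\sum_i(1+\gamma_i)\Delta_i^2
\le\sum_i\big(\gamma_i\delta^2|t_i|^2-\delta\langle Qt_i,R_i\rangle\big)
\le(\delta^2+\delta)\sum_i|R_i| .
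$$

Therefore

$$
\frac1m\sum_i\Delta_i^2\le(1+5\delta)\varepsilon. \tag{11}
$$

If the columns are orthogonal, each row of $\mathbf W$ has at most one nonzero entry. Thus $\beta_i=(1+\gamma_i)(p_i-c_k)$ for some $k$. Projecting (9) onto $\mathbf 1^\perp$ yields $\delta Q(t_i-\tau_k)=\gamma_i\delta Q\tau_k-R_i^\perp$, where $R_i^\perp$ is the projection of $R_i$. In this case

$$
\frac1m\sum_i\Delta_i^2\le(1+\delta)^2\varepsilon^2. \tag{12}
$$

Under the uniform distribution on $B$, the points within distance $x$ of some $\tau_k$ have probability at most $rx^d$. The mean of $\min_k|t-\tau_k|^2$ is therefore at least

$$
\int_0^{r^{-1/d}}2x(1-rx^d)\,dx=\frac d{d+2}\,r^{-2/d}.
$$

Let the empirical distribution of the $t_i$ converge to the uniform one. The functions $\min_k|t-\tau_k|^2$ are uniformly bounded and 4-Lipschitz on $B$, so their means converge uniformly in the centres. Letting also $\delta\to0$, we find that $\frac d{d+2}r^{-2/d}$ is at most $\varepsilon$ for $r=r(d,\varepsilon)$, by (11). It is at most $\varepsilon^2$ for $r=r^\perp(d,\varepsilon)$, by (12). Both bounds follow from $(1+2/d)^{d/2}\le e$. □

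### 3.5 An Explicit Update Rule

Brouwer's theorem does not supply an efficient algorithm. At the price of more parts, the fixed point can be replaced by accumulated error feedback. This device is familiar from Blackwell approachability [3] and sigma-delta quantization [5].

Fix an integer $T\ge1$, and put $\varepsilon=1/(2T)$ and $\theta=1$. Let $\iota$ be the array whose entries all equal $(0,1)\in\mathbb R^d\times\mathbb R$. Starting from $g^{(0)}=0$, repeat the following for $n=0,\dots,T-1$.

1. Put the points $(t_i,g_i^{(n)}+\iota_i)$ that lie in $U_0$ into one part. Assign each other point to the level $j$ with $\lambda_{j-1}\le|g_i^{(n)}+\iota_i|<\lambda_j$.
2. Within each level, pick an unassigned point. Form a part from all unassigned points whose $z_j$-values are at distance less than $h_j$ from its own. Repeat until a hard partition $\Phi^{(n)}$ is obtained.
3. Set $g^{(n+1)}=g^{(n)}+\frac12F(\Phi^{(n)})$.

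The output is the concatenation $\Phi=\frac1T[\Phi^{(0)},\dots,\Phi^{(T-1)}]$.

**Theorem 6.** *The output has $r\le T(CT)^{d/2}$ parts and satisfies $\|F(\Phi)\|_\nu\le4/T$. It is computed in $O(mdr)$ arithmetic operations, counting elementary functions at unit cost.*

**Proof.** The $z_j$-values picked in step 2 are $h_j$-separated in $B$, and $h_j\le\sqrt2$. Their number is therefore at most $(1+2/h_j)^d\le(4/h_j)^d$. Summing by (7) bounds the number of parts. Forming a part takes $O(md)$ operations.

The proof of (6) applies to any balls of radius $h_j$, and hence to $\Phi^{(n)}$. Write $g=g^{(n)}$ and $F=F(\Phi^{(n)})$. Since $|u_i|^2+v_i^2\le4v_i$, we have $\frac14\|F\|_\nu^2\le\langle\iota,F\rangle_\nu$. Thus

$$
\|g^{(n+1)}\|_\nu^2-\|g\|_\nu^2\le\langle g+\iota,F\rangle_\nu
\le\varepsilon(1+\|g+\iota\|_\nu^2)\le\varepsilon(3+2\|g\|_\nu^2).
$$

It follows that $3+2\|g^{(T)}\|_\nu^2\le3(1+2\varepsilon)^T\le3e$, so $\|g^{(T)}\|_\nu<2$. By (2), the matrix $\mathbf K$ of the output is the average of those of the $\Phi^{(n)}$. Hence $F(\Phi)=2g^{(T)}/T$. □

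**Remark 1:** Theorem 6 gives (5), and hence Theorem 2, constructively with exponent $4/(d+2)$ in place of $4/d$. For every $d\ge3$ this exceeds the exponent $2/d$ of orthogonal factorization.

## 4 PNMF with α-divergence

Fix any real α and put

$$
E(\mathbf W)=\frac1{mN}D_\alpha(\mathbf X\|\mathbf W\mathbf W^T\mathbf X).
$$

On $\mathbb R^N$ we use the normalized inner product $(x,y)=\langle x,y\rangle/N$, its norm $\|\cdot\|_2$, and $\|x\|_1=\frac1N\sum_j|x_j|$. We consider three assumptions.

- **(A1) Positivity.** All entries of $\mathbf X$ lie in $[a,b]$, where $a>0$.
- **(A2) Smoothness.** We have $x_i=f(t_i)$ with $t_i\in B$. The derivative of $f:B\to(\mathbb R^N,\|\cdot\|_2)$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz.
- **(A3) Nondegeneracy.** Every $\|\cdot\|_2$-ball of radius $\ell\ge\ell_0$ contains the profiles of at most $Am\ell^d$ rows, where $A\ge1$.

In this section, the positive constants $c,C$ may depend on $\alpha,a,b,d,\Lambda,A$, but never on $m$, $N$, $r$ or $\ell_0$.

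For example, let the columns of $\mathbf X$ be uniformly smooth images with values in $[a,b]$, sampled on a regular grid of $m$ pixels. Suppose that the images distinguish locations, in the sense that $\|p_i-p_l\|_2\ge\kappa|t_i-t_l|$ for some $\kappa>0$. Then all three assumptions hold, with $\ell_0=m^{-1/d}$.

As a function of $y$, the divergence $d_\alpha(x,y)$ and its derivative vanish at $y=x$, and its second derivative is $x^\alpha y^{-\alpha-1}$. For $x\in[a,b]$ this gives

$$
d_\alpha(x,y)\le C(y-x)^2\quad(a\le y\le b),\qquad
d_\alpha(x,y)\ge c\min\{(y-x)^2,|y-x|\}\quad(y\ge0). \tag{13}
$$

The lower bound follows from Taylor's formula when $|y-x|\le a/2$, and from convexity otherwise.

### 4.1 Clustering

We first show that a small divergence forces each column of $\mathbf W$ to concentrate on similar rows. Define

$$
S_i=\sum_k\omega_{ik}\|p_i-c_k\|_2^2,\qquad S(\mathbf W)=\frac1m\sum_iS_i .
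$$

**Theorem 7.** *Under (A1), every nonzero $\mathbf W\ge0$ satisfies, with $E=E(\mathbf W)$,*

$$
S(\mathbf W)\le C(\sqrt E+E),\qquad
\frac1m\sum_i\min_k\|p_i-c_k\|_2^2\le C(\sqrt E+E).
$$

*Here $C$ depends only on $\alpha,a,b$.*

**Proof.** Let $E_i$ be the mean divergence in row $i$. Split $R_i=R_i'+R_i''$, where $R_i'$ contains the entries of modulus at most one. By (13),

$$
\|R_i'\|_2^2+\|R_i''\|_1\le CE_i,\qquad
a|\gamma_i|\le\|R_i\|_1\le C(\sqrt{E_i}+E_i). \tag{14}
$$

All entries of profiles and centres lie in $[a/b,b/a]$. Hence (9) gives $|(p_i,\beta_i)|\le C\|R_i\|_1$. The first claim follows from (10) with $p_0=0$, together with (14) and Jensen's inequality. The second follows from

$$
\min_k\|p_i-c_k\|_2^2\le S_i+(b/a)^2|\gamma_i| .\qquad\square
$$

The theorem applies to any $\mathbf W$, including an iterate of the multiplicative updates in [19]. Assigning each row to its nearest centre gives a clustering whose distortion is controlled by the attained objective value.

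### 4.2 Feature Extraction

We measure the departure from orthogonality by the *overlap*

$$
\Omega(\mathbf W)=\min\Big\{1,\frac1m\sum_i\Omega_i\Big\},\qquad
\Omega_i=\sum_k\omega_{ik}-\max_k\omega_{ik},
$$

with $\Omega(0)=0$. It vanishes exactly when the columns of $\mathbf W$ are orthogonal.

**Theorem 8.**

*(i) Under (A1) and (A2), for every $r\ge1$, some $\mathbf W\ge0$ with at most $r$ columns has $E(\mathbf W)\le Cr^{-4/d}$. With orthogonal columns one can attain $E(\mathbf W)\le Cr^{-2/d}$.*

*(ii) Under (A1) and (A3), if $1\le r\le(2A\ell_0^d)^{-1}$, then every $\mathbf W\ge0$ with at most $r$ columns satisfies*

$$
E(\mathbf W)\ge c\min\Big\{r^{-2/d},\ \frac{r^{-4/d}}{\Omega(\mathbf W)^2}\Big\}. \tag{15}
$$

*Thus, under all three assumptions and in this range of $r$, the optimal value of $E$ has order $r^{-4/d}$, and its optimal value under orthogonality has order $r^{-2/d}$.*

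**Proof.** (i) Use uniform weights, so that $\mathbf W\mathbf W^T=\mathbf K$ and the reconstructed entries lie in $[a,b]$. The first bound follows from (4), (5) and (13). For the second, take a hard partition subordinate to a cover of $B$ by $r$ balls of radius $Cr^{-1/d}$, and use that $f$ is Lipschitz.

(ii) Put $h=(2Ar)^{-1/d}$, so that $\ell_0\le h\le1$. We may assume $E\le\eta_0h^2$ for a small constant $\eta_0$, since otherwise (15) holds. For small $\eta_0$, (13) then excludes $\mathbf W=0$.

By (A3), at most $rAmh^d=m/2$ rows have a profile within distance $h$ of a centre. Each of $E_i$, $S_i$ and $\Omega_i$ exceeds eight times its average for at most $m/8$ rows. Hence some row $i$ satisfies

$$
\min_k\|p_i-c_k\|_2\ge h,\qquad E_i\le8E,\qquad S_i\le8S,\qquad\min(1,\Omega_i)\le8\Omega .
$$

We claim that

$$
\min(1,\Omega_i)\,S_i\ge h^2/16. \tag{16}
$$

By (14), $|\gamma_i|\le1/4$ when $\eta_0$ is small. Thus $\sum_k\omega_{ik}\ge3/4$ and $S_i\ge3h^2/4$. This proves (16) if $\Omega_i\ge1/4$.

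If $\Omega_i<1/4$, the largest share $\omega_{ik}$ is at least $1/2$. Put $\xi=p_i-c_k$ for this $k$. Then $\|\xi\|_2\ge h$, and the entries of $\xi$ are bounded in modulus by $b/a$. By (9) and (14), for small $\eta_0$,

$$
(\xi,\beta_i)\le C\big(\|\xi\|_2\sqrt{E_i}+E_i\big)\le\tfrac14\|\xi\|_2^2 .
$$

On the other hand, separate the term $k$ in the definition of $\beta_i$ and apply the Cauchy–Schwarz inequality to the remaining terms. This gives

$$
(\xi,\beta_i)\ge\tfrac12\|\xi\|_2^2-\|\xi\|_2\sqrt{\Omega_iS_i}.
$$

Hence $\sqrt{\Omega_iS_i}\ge h/4$, which proves (16).

We conclude that $\Omega S\ge ch^2$. Theorem 7 gives $S\le C\sqrt E$, so $\Omega\sqrt E\ge ch^2$, and (15) follows. □

This determines the qualitative form of all good solutions, and in particular of all global minimizers.

**Corollary 9.** *Assume (A1)–(A3) and $r\le(2A\ell_0^d)^{-1}$. Let $\mathbf W\in\mathbb R_+^{m\times r}$ have divergence within a factor $L$ of the optimum. With constants that may also depend on $L$, the following hold.*

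1. *Localization: $S(\mathbf W)\le Cr^{-2/d}$.*
2. *Sparsity: for each $0<\eta<1$ there is a set of at most $C\eta^{-d/2}m$ entries of $\mathbf W$, outside which the shares sum to at most $\eta m$.*
3. *Overlap: $\Omega(\mathbf W)\ge c$ whenever $r\ge C$.*

**Proof.** Theorem 8(i) gives $E\le Cr^{-4/d}$. The first claim then follows from Theorem 7, and the third from (15).

For the second, let $h=(2Ar)^{-1/d}$ and $\ell=\max\{h,\sqrt{S/\eta}\}$. Keep the pairs $(i,k)$ with $\|p_i-c_k\|_2\le\ell$. The other shares sum to at most $mS/\ell^2\le\eta m$. By (A3) and the first claim, the number of pairs kept is at most $rAm\ell^d\le C\eta^{-d/2}m$. □

In the image example, take for each $k$ the pixel $l$ whose profile is nearest to $c_k$. Then $|t_i-t_l|\le2\|p_i-c_k\|_2/\kappa$ for all $i$. So, on average, the basis images are concentrated on patches of radius $O(r^{-1/d})$. The average number of significant basis images per pixel stays bounded as $r$ grows.

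**Remark 2:** The dependence on $\Omega$ in (15) cannot be improved. Let $f$ be $\mathbb Z^d$-periodic, with values in $[a,b]^N$ and the derivative bounds of (A2). Sample one period at the centres of the cubes of a grid of side $1/n$. Choose $h=1/n_1$ and $H=1/n_2\le1/4$, where $n_2\mid n_1\mid n$, and put $\mu=h/H$. Let $o(t)$ be the centre of the grid cube of side $h$ containing $t$, and set

$$
\zeta(t)=o(t)+\frac{t-o(t)}\mu .
$$

As parts, take $1-\mu$ times the indicators of these cubes, together with the functions

$$
\mu\prod_{j=1}^d\Big(1-\frac{|\zeta_j(t)-y_j|}H\Big)_+,\qquad y\in H\mathbb Z^d .
$$

Modulo periods there are at most $2h^{-d}$ parts. Each has coordinate width at most $3H<1$, so we may compute in $\mathbb R^d$. By reflection symmetry, the centroids are the cube centres and the points $y$, respectively. The hat functions reproduce linear functions, and $(1-\mu)o(t)+\mu\zeta(t)=t$, so the drift vanishes. The spread is $O(h^2+\mu H^2)=O(h^2/\mu)$. Thus (4) and (13) give $E\le Ch^4/\mu^2$, while (8) gives $\Omega\le\mu b/a$.

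**Remark 3:** The overlap in Corollary 9 is consistent with high values of the orthogonality index $\tau$ used in [19]. That index is one minus $\|\mathbf R-\mathbf I\|_F/(r(r-1))$, where $\mathbf R$ holds the cosines between the columns. Every matrix with $r\ge2$ nonzero columns has $\tau\ge1-(r(r-1))^{-1/2}$, which exceeds $0.959$ for $r=25$. The index can compare two solutions, but a value near one does not by itself show near-orthogonality.

## 5 Conclusions

On low-rank matrices with equal row sums, the worst-case number of columns needed by PNMF is the square root of the number needed by orthogonal factorization, up to a factor polynomial in the rank. The underlying construction works for arbitrary finite point sets and weights. Under (A1)–(A3), it also determines the order of the optimal α-divergence. In that setting, near-optimal parts are localized and approximately sparse, and their overlap is necessary for their accuracy.

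We have not shown that multiplicative updates reach solutions of optimal order. Our explicit rule uses $(C/\varepsilon)^{d/2+1}$ parts, and it remains open whether the optimal exponent $d/2$ can be attained in polynomial time.
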